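# A Short Proof of Convergence for No-Swap-Regret Dynamics in Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note, we give a short proof of a theorem of Paes Leme, Piliouras and Schneider. The theorem says that in almost every symmetric zero-sum game, two identical copies of a no-swap-regret algorithm spend all but a vanishing fraction of their rounds near the Nash equilibrium. We deduce it from one inequality: if the game has a unique optimal strategy $y$, then every self-play trajectory satisfies $\sum_{t\le T}\|x_t-y\|^2\le C\cdot\mathsf{SwapReg}_T$. Generic uniqueness of $y$ follows by evaluating the determinant of a triangular matrix. The convergence proof uses no correlated equilibria and no game theory beyond the minimax theorem. It also gives a rate.

## 1 Introduction

Regret bounds usually describe the average of a learning trajectory and say little about its individual rounds. Paes Leme, Piliouras and Schneider [11] found an exception. In a generic symmetric zero-sum game, sublinear *swap* regret in self-play forces almost every iterate to be close to equilibrium. Later work quotes this theorem [10, 12], but we know of no proof other than the original.

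That proof passes through correlated equilibria. The empirical distribution of play approaches the set of correlated equilibria. By a theorem of Forges [4], this set is a point when the Nash equilibrium is unique. Generic uniqueness is derived from a theorem of Jansen [7] on quasi-strict equilibria and a parity argument for skew-symmetric determinants. Finally, a separating functional converts convergence of the empirical distribution into convergence of most iterates. Since the theorem mentions only regret and distance to equilibrium, it is natural to ask:

*Can the distance to equilibrium be bounded directly by the swap regret?*

It can, and the bound takes a few lines to prove.

**Informal theorem:** In almost every symmetric zero-sum game, the total squared distance from a self-play trajectory to the equilibrium is at most a constant times its swap regret.

The proof has two steps. First, swap regret in self-play is a sum of one term per action. The total squared distance splits in the same way, and the two sums can be compared term by term (Lemma 1). Second, the optimal strategy is unique whenever adding $1$ to every payoff gives a matrix with nonzero principal minors. One triangular example shows that this condition is generic (Lemma 2).

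Several ingredients have precedents. Our expression for swap regret is a finite-time counterpart of Forges's observation [4] that the conditional distributions of a correlated equilibrium of a zero-sum game are optimal strategies. Inequality (2) below is an elementary case of Hoffman's error bound [6], of the kind used for matrix games in [5]. The statement of Lemma 2 appears in Brandl [2, Proposition 4] as well as in [11], and both prove it through quasi-strictness and parity. Our proof of it combines three older devices: subtracting two optimal strategies, as in the theory of tournament games [3, 9]; shifting payoffs to obtain nonsingular submatrices [13]; and the triangular form of the shifted transitive tournament (see, e.g., [8, Lemma 3.1]). The tightness construction is that of [11]. We prove each of these ingredients in the form we need. To our knowledge, Lemma 1 and the resulting route to the theorem are new.

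## 2 Model and Preliminaries

### 2.1 Games and learning

A *symmetric zero-sum game* is a real $N\times N$ matrix $A$ with $A^\top=-A$. When Alice and Bob play mixed strategies $a,b$ in the simplex $\Delta_N$, Alice receives $a^\top Ab$ and Bob receives $b^\top Aa=-a^\top Ab$. Note that $v^\top Av=0$ for every $v\in\mathbb R^N$. A property holds for *almost every* game if it fails only on a Lebesgue-null subset of the space $\mathbb R^{N(N-1)/2}$ of entries above the diagonal. We write $e_1,\dots,e_N$ for the pure strategies and $\|\cdot\|$ for the Euclidean norm.

As in [11], a learning algorithm is a deterministic map from the history of mixed strategies to the next mixed strategy. For $\pi:[N]\to[N]$, put $\pi(a)=\sum_i a_ie_{\pi(i)}$. Alice's *swap regret* is her largest gain from such a relabeling:

$$\mathsf{SwapReg}_T=\max_{\pi:[N]\to[N]}\ \sum_{t=1}^T\big(\pi(a_t)-a_t\big)^\top Ab_t .$$

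(This is the standard sign convention. The displayed definition in [11] has the two terms reversed.) An algorithm is *no-swap-regret* if it guarantees $\mathsf{SwapReg}_T=o(T)$.

In *self-play*, both players run the same algorithm with the same initialization. By induction they play a common strategy $a_t=b_t=x_t$ in each round. Since $x_t^\top Ax_t=0$, and the values $\pi(i)$ can be chosen separately for each $i$,

$$\mathsf{SwapReg}_T=\sum_{i=1}^N\ \max_{j\in[N]}\ \sum_{t=1}^T x_{t,i}\,(Ax_t)_j. \tag{1}$$

### 2.2 Equilibria in games

The *exploitability* of $z\in\Delta_N$ is $g(z)=\max_j(Az)_j$. By the minimax theorem [14] and skew-symmetry,

$$\min_z g(z)=\min_z\max_u u^\top Az=\max_u\min_z u^\top Az=-\min_u g(u),$$

where $u$ and $z$ range over $\Delta_N$. Hence $\min g=0$. We call $y\in\Delta_N$ *optimal* if $g(y)=0$, or equivalently if $Ay\le0$. This says that no deviation against $y$ earns more than $y^\top Ay=0$, so that $y\otimes y$ is a Nash equilibrium.

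### 2.3 Convergence to equilibria

Self-play has *frequent-iterate convergence* to $y\otimes y$ if, for every $\varepsilon>0$,

$$\lim_{T\to\infty}\ \Pr_{t\le T}\big[\|x_t\otimes x_t-y\otimes y\|>\varepsilon\big]=0,$$

where $t$ is uniform on $\{1,\dots,T\}$. It has *last-iterate convergence* if the sequence $x_t\otimes x_t$ itself converges. Neither notion depends on the choice of norm.

## 3 Convergence of Self-Play in Symmetric Zero-Sum Games

We begin with the bound on distance in terms of swap regret.

**Lemma 1.** *Suppose that $A$ has a unique optimal strategy $y$. Then there is a constant $C>0$, depending only on $A$, such that for all $T$ and all $x_1,\dots,x_T\in\Delta_N$,*

$$\sum_{t=1}^T\|x_t-y\|^2\le C\cdot\mathsf{SwapReg}_T .$$

*Proof.* We first choose $C$ so that

$$\langle e_i-y,\;z-y\rangle\le C\,g(z)\qquad\text{for all } i\in[N] \text{ and } z\in\Delta_N. \tag{2}$$

The simplex is covered by the $N$ polytopes $\{z\in\Delta_N:(Az)_j\ge(Az)_k\text{ for all }k\}$. On each of them, both sides of (2) are affine in $z$, so it suffices to satisfy (2) at their finitely many vertices. At $z=y$ both sides vanish, and at every other vertex $g(z)>0$. Thus any sufficiently large $C$ works.

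Now fix $i$ and let $w_i=\sum_t x_{t,i}$. If $w_i>0$, apply (2) to the weighted average $z=\frac1{w_i}\sum_t x_{t,i}\,x_t\in\Delta_N$ and multiply by $w_i$. This gives

$$\sum_{t=1}^T x_{t,i}\,\langle e_i-y,\;x_t-y\rangle\ \le\ C\,\max_j\sum_{t=1}^T x_{t,i}\,(Ax_t)_j ,$$

which also holds when $w_i=0$, as both sides then vanish. Sum over $i$. Since $\sum_i x_{t,i}(e_i-y)=x_t-y$, the left side becomes $\sum_t\|x_t-y\|^2$. By (1), the right side becomes $C\cdot\mathsf{SwapReg}_T$. □

Next we check that the hypothesis of Lemma 1 is generic.

**Lemma 2.** *Almost every symmetric zero-sum game has a unique optimal strategy.*

*Proof.* Let $J$ be the all-ones matrix. Each principal minor of $A+J$ is a polynomial in the entries of $A$ above the diagonal. When these entries all equal $1$, the matrix $A+J$ is upper triangular with unit diagonal, so every principal minor equals $1$. A nonzero polynomial vanishes only on a null set. Hence, for almost every $A$, all principal submatrices of $A+J$ are invertible.

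Fix such an $A$. Let $y$ and $z$ be optimal, and let $S$ be the support of $y+z$. Then

$$0=(y+z)^\top A(y+z)=\sum_{j\in S}(y_j+z_j)\big((Ay)_j+(Az)_j\big).$$

Since $Ay\le0$ and $Az\le0$, this forces $(Ay)_j=(Az)_j=0$ for all $j\in S$. Also $J(y-z)=0$. So $(A+J)(y-z)$ vanishes on $S$, while $y-z$ vanishes outside $S$. The principal submatrix of $A+J$ indexed by $S$ is invertible, and therefore $y=z$. □

The two lemmas give Theorem 3 of [11], together with a rate.

**Theorem 3.** *In almost every symmetric zero-sum game, the self-play of any no-swap-regret algorithm has frequent-iterate convergence to a Nash equilibrium $y\otimes y$. More precisely, there is a constant $C$ depending only on the game such that, for all $T$ and all $\varepsilon>0$,*

$$\Pr_{t\le T}\big[\|x_t\otimes x_t-y\otimes y\|>\varepsilon\big]\ \le\ \frac{4C}{\varepsilon^2}\cdot\frac{\mathsf{SwapReg}_T}{T}. \tag{3}$$

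*The result is tight: in every symmetric zero-sum game with $N\ge2$, some no-swap-regret algorithm fails to have last-iterate convergence in self-play.*

*Proof.* By Lemma 2 we may assume that the optimal strategy $y$ is unique. Points of $\Delta_N$ have norm at most $1$, so

$$\|x_t\otimes x_t-y\otimes y\|=\|x_t\otimes(x_t-y)+(x_t-y)\otimes y\|\le2\|x_t-y\|.$$

Each round counted in (3) therefore contributes more than $\varepsilon^2/4$ to the sum in Lemma 1. This proves (3), whose right side tends to $0$ when $\mathsf{SwapReg}_T=o(T)$.

For tightness, start from any no-swap-regret algorithm. For example, the Blum–Mansour algorithm [1] with the doubling trick guarantees swap regret $O(\sqrt T)$ for all $T$ in a fixed game. Run it on the rounds whose index is not a perfect square, hiding the other rounds from it. In round $k^2$, play $e_1$ if $k$ is odd and $e_2$ if $k$ is even.

Against any opponent, a swap function gains at most $o(T)$ on the non-square rounds and at most $2\sqrt T\max_{i,j}|A_{ij}|$ on the square rounds. So the new algorithm is no-swap-regret. In self-play, both $e_1\otimes e_1$ and $e_2\otimes e_2$ occur infinitely often, so the iterates do not converge. □

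### 3.1 Comparison with External Regret

The proof applies to every game with a unique optimal strategy, and the constant can be explicit. In Rock-Paper-Scissors, $y$ is uniform and $(Az)_j=z_{j-1}-z_{j-2}$, with indices modulo $3$. Then

$$\langle e_i-y,\,z-y\rangle=z_i-\tfrac13=\tfrac23(z_i-z_{i-1})+\tfrac13(z_{i-1}-z_{i-2})\le g(z).$$

Thus (2) holds with $C=1$, and every trajectory satisfies $\sum_t\|x_t-y\|^2\le\mathsf{SwapReg}_T$.

The proof also shows where swap regret is needed. External regret in self-play equals $T\,g\big(\frac1T\sum_tx_t\big)$, so it controls only the unweighted average of play. Cycling through rock, paper and scissors keeps it bounded, although no iterate is near $y$. Swap regret controls the $N$ averages weighted by the coordinates $x_{t,i}$, and these weights produce the square in Lemma 1.

## 4 Conclusion

The convergence theorem of [11] follows from a term-by-term comparison of squared distance with swap regret, together with a triangular determinant. The comparison holds at every finite horizon, so any swap regret bound becomes a convergence rate. For instance, swap regret $O(\sqrt T)$ leaves only $O(\sqrt T/\varepsilon^2)$ rounds at distance more than $\varepsilon$ from equilibrium. Bounded swap regret makes $\sum_t\|x_t-y\|^2$ finite and so gives last-iterate convergence. The constant $C$ depends on the game, and it would be interesting to determine its typical size in a random game with $N$ actions.
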